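# Sharp asymptotic error bounds for split-averaged model weights, with application to varying coefficient quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Model weights are often computed on random subsamples, averaged, and then read as evidence about the models. We determine how much evidence they carry when the data are i.i.d. and each subsample contains a fraction $\alpha\in(0,1)$ of them. For any algorithm whose averaged weight is asymptotically unaffected by deleting any one observation, the weight obeys the Gaussian isoperimetric inequality in the limit. Unless it degenerates to 0 or 1, its limiting probit is a Lipschitz function of a standard normal variable, with the best possible constant $\{\alpha/(1-\alpha)\}^{1/2}$. For $\alpha\le1/2$, this gives a nearly sharp error bound for stability selection. We then let fixed candidates compete on validation loss, with $\alpha\le1/2$, and replace the deletion condition by bounded standardized third moments of pairwise loss differences. The probability that some candidate other than the best loses at most $r<K/2$ of $K$ splits is at most $2(r+1)/(K+1)+o(1)$, however many candidates there are. The bound is attained at $\alpha=1/2$ and can fail for every larger $\alpha$. We apply it to the choice among varying coefficient quantile regressions. Candidates refitted on each split are covered for exponential weights under a stability condition.

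**Keywords** Model averaging · Cross-validation · Stability selection · Quantile regression · Gaussian isoperimetry

## 1 Introduction

Model averaging is used for two purposes. It improves prediction when the model is uncertain, and its weights are reported as the support that the data give to each model. The second purpose matters, for example, in gene-environment studies. A varying coefficient quantile regression lets the effect of a gene change with age, and the investigator wants to know which effects should be allowed to change.

Zhan et al. (2023) average quantile regressions with one varying coefficient each. They compute weights on the validation part of a random split, repeat the split, and average the weights. In their experiments, leaving out half of the data works better than leaving out one observation, and they suggest that the weights can help to identify the model structure. Their theory of the weights concerns prediction error, as does the theory of aggregated hold-out (Maillard et al. 2021). It does not say how often a wrong model receives a large weight. With $p$ covariates there are $2^p$ structures, so a serious multiplicity problem might be expected.

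The same question arises for cross-validation with voting (Yang 2007) and for resampling support in phylogenetics, where it has long been debated (Felsenstein 1985; Efron et al. 1996; Susko 2009). Existing answers are of two kinds. Limit laws are known for particular procedures, including threshold rules (Bühlmann and Yu 2002) and bagged posterior probabilities of a fixed number of models (Huggins and Miller 2023); see also Fava (2025) for asymptotic normality of split-sample estimators. For arbitrary algorithms there is the stability selection bound of Meinshausen and Bühlmann (2010) and Shah and Samworth (2013). An item selected with probability $\mu$ on a half-sample reaches frequency $t>1/2$ with probability at most $\mu^2/(2t-1)$. This bound does not tend to zero as $t\to1$. Shah and Samworth improve it by assuming that the law of the frequencies is unimodal or $r$-concave.

In this study we derive a shape constraint on that law and use it to obtain sharp error rates. All results are asymptotic and concern i.i.d. data, with subsamples drawn without replacement.

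1. If no single observation has a lasting influence on an averaged weight, the weight satisfies a Gaussian isoperimetric inequality (Theorem 1). The algorithm and the sample space are otherwise arbitrary.
2. If at least half of the data are left out, the probability that some false model receives weight $t>1/2$ or more is at most $2(1-t)+o(1)$, regardless of the number of models (Theorem 2). This needs one of two conditions on the false models. For fixed candidates compared by validation loss, a pairwise third moment bound suffices (Theorem 4).
3. Under the influence condition, the stability selection bound can be replaced by a nearly attainable one (Theorem 3). At selection probability $0.1$ and threshold $0.9$, it is twelve times smaller.

For Gaussian and some other parametric observations, it is known that a winner can be verified by unadjusted two-sided tests (Gutmann and Maymin 1987; Hung and Fithian 2019; Sood 2025). For a fixed number of candidates, the bound $2(1-t)$ could be derived from such results and a joint central limit theorem. Kim and Ramdas (2025) obtain dimension-free inference on the best candidate from tests built for that purpose. Our results concern the weights themselves and use no joint Gaussian approximation.

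The proofs borrow several ideas. The Gaussian prototype of Theorem 1 follows from the gradient bound of Bakry and Ledoux (1996). Its closest discrete relatives are the "Majority is Stablest" and "It Ain't Over Till It's Over" theorems of Mossel et al. (2010) for finite product spaces. We sharpen the stability bound for bagging of Soloff et al. (2024) by a level-one argument as in Khot et al. (2007). We then use the induction of Bobkov (1997) with a third-order remainder, in the spirit of De et al. (2016). A separate conditioning argument handles algorithms that do have influential observations.

Section 2 describes the weights and states the results. Section 3 examines their sharpness, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

Let $\Phi$ be the distribution function of a standard normal variable $N$. Throughout, we assume the following.

**(A1)** The observations $Z_1,\dots,Z_n$ are i.i.d., and the subsample size $m$ satisfies $m/n\to\alpha\in(0,1)$.

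The law of $Z_1$, the candidates, their number and the weighting rules may all change with $n$. Put
$$\lambda=\{\alpha/(1-\alpha)\}^{1/2}.$$

### 2.1 Candidate models and estimation

In quantile regression, $Z=(Y,\mathbf X,U)$ with $\mathbf X\in\mathbb R^p$, and the loss is $\rho_\tau(e)=e\{\tau-\mathbf 1(e\le0)\}$. Each set $A\subset\{1,\dots,p\}$ defines a structure
$$Q(\mathbf x,u)=\sum_{l\in A}a_l(u)x_l+\sum_{l\notin A}b_lx_l .$$
Let $Q_1,\dots,Q_M$ be integrable candidates. They may be the $p$ fits with one varying coefficient, or all $2^p$ fits with several bandwidths. The number $M$ is finite but otherwise unrestricted, and every candidate may be misspecified.

Except in Theorem 4(iii), the candidates are fixed functions. They may have been fitted by any method on a separate training sample, on which we condition. The quantile prediction error is
$$QPE(Q)=E\{\rho_\tau(Y-Q(\mathbf X,U))-\rho_\tau(Y)\}.$$

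### 2.2 Weight choice criterion

Choose $\beta=\beta_n\in(0,\infty]$.

Step 1: Draw a uniformly random subset $S\subset\{1,\dots,n\}$ of size $m$.

Step 2: Compute $CV_S(j)=\sum_{i\in S}\rho_\tau(Y_i-Q_j(\mathbf X_i,U_i))$ for each candidate.

Step 3: Set
$$w_j(S)=\frac{\exp\{-\beta\,CV_S(j)\}}{\sum_k\exp\{-\beta\,CV_S(k)\}}.\tag{1}$$
For $\beta=\infty$, divide the weight equally among the minimizers of $CV_S$.

Step 4: Cast one vote, for candidate $j$ with probability $w_j(S)$.

Step 5: Carry out Steps 1–4 independently $K$ times.

The choice $\beta=\infty$ is ordinary voting. Finite $\beta$ gives exponential weights, related to those of Shan and Yang (2009).

Our first three theorems do not depend on the form (1). A *weight rule* is any symmetric measurable function $w$ of $m$ observations with values in $[0,1]$. It may include fitting, tuning and an inner cross-validation. A rule that uses random numbers or the order of its arguments is replaced by its average over them. Write $w(S)$ for its value on the observations in $S$, and define the *averaged weight*
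$$\widehat w=\binom nm^{-1}\sum_{|S|=m}w(S).$$
Given the data, the $K$ votes are independent, and each goes to $j$ with probability $\widehat w_j$.

### 2.3 Distribution of an averaged weight

Let $\widehat w^{(i)}$ be the average of $w(S)$ over the subsets that omit $i$. Define
$$\delta_i=\widehat w-\widehat w^{(i)},\qquad \iota(w)=E\max_{1\le i\le n}|\delta_i| .$$

**Theorem 1** *Suppose (A1) holds and $\iota(w)\to0$. Then, for all fixed $0<s<t<1$,*
$$P(\widehat w\ge t)\le\Phi\left(\Phi^{-1}\{P(\widehat w>s)\}-\frac{\Phi^{-1}(t)-\Phi^{-1}(s)}{\lambda}\right)+o(1).\tag{2}$$
*Every subsequential limit law of $\widehat w$ is a point mass at 0, a point mass at 1, or the law of $\Phi(T(N))$ for a nondecreasing $\lambda$-Lipschitz function $T$.*

Since the sequence of rules is arbitrary, the remainder is uniform over any family with $\sup\iota(w)\to0$.

***Remark 1*** If $I$ is uniform outside $S$, then $\delta_i$ is the conditional mean of $\mathbf 1(i\in S)\{w(S)-w(S\cup\{I\}\setminus\{i\})\}$ given the data. Hence
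$$\iota(w)\le E\max_{i\le m}\big|w(Z_1,\dots,Z_m)-w(Z_1,\dots,Z_{i-1},Z_{m+1},Z_{i+1},\dots,Z_m)\big|.\tag{3}$$
For a selection rule, it is thus enough that, with probability tending to one, no such replacement changes the decision. Asymptotic linearity is not required.

***Remark 2*** Take $\alpha=1/2$, $t>1/2$ and $s=1-t$. By (2) and log-concavity of $\Phi$,
$$P(\widehat w\ge t)\,P(\widehat w\le1-t)\le(1-t)^2+o(1).$$
So the limiting chance that one study reports a weight of at least $0.95$, and an independent replication reports at most $0.05$, is no more than $0.0025$.

### 2.4 Error control

Consider finitely many rules $w_j$, each expressing support for a claim. Let $J_0$ be a nonrandom set of indices, representing the false claims. We use either of the following conditions. In both, the limits hold for every $\epsilon>0$, uniformly over $j\in J_0$.

**(A2)** $\iota(w_j)\to0$ and $P(\widehat w_j>1/2+\epsilon)\le1/2+o(1)$.

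**(A3)** There are a constant $B$ and functions $\zeta_j$ with $E\zeta_j(Z)=0$, $E\zeta_j^2(Z)=1$ and $E|\zeta_j(Z)|^3\le B$ such that
$$P\Big(\widehat w_j>1/2+\epsilon,\ \sum_{i=1}^n\zeta_j(Z_i)<0\Big)\to0 .$$

Condition (A3) says that a false claim needs one favourable sample mean in order to win a clear majority. It does not require small influences.

**Theorem 2** *Suppose (A1) holds, $2m\le n$, and either (A2) or (A3) holds. Let $\sum_jw_j\le q$, where $q$ may depend on $n$. For fixed $t\in(1/2,1)$, put $c(t)=2\Phi(-\Phi^{-1}(t)/\lambda)$, so that $c(t)\le2(1-t)$. Then*
$$E\,\#\{j\in J_0:\widehat w_j\ge t\}\le c(t)\,E\,\#\{j\in J_0:\widehat w_j>1/2\}+o(q).\tag{4}$$
*If $q=1$, then*
$$P\Big(\max_{j\in J_0}\widehat w_j\ge t\Big)\le c(t)+o(1),\tag{5}$$
*and, uniformly over integers $K\ge1$ and $0\le r<K/2$,*
$$P(\text{some }j\in J_0\text{ receives at least }K-r\text{ of the }K\text{ votes})\le\frac{2(r+1)}{K+1}+o(1).\tag{6}$$

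Thus, if the leader loses $r<K/2$ votes, $2(r+1)/(K+1)$ is an asymptotically valid $p$-value for declaring its claim true, although the data chose the leader. Winning all of 39 splits is significant at the 5% level.

Stability selection describes the unwanted items by their selection probabilities. For that formulation, define
$$G(x)=\Phi\left(\frac{\Phi^{-1}(x)-\sqrt{1-\alpha}\,\Phi^{-1}(t)}{\sqrt\alpha}\right).$$

**Theorem 3** *Suppose (A1) holds, $2m\le n$ and $\max_{j\in J_0}\iota(w_j)\to0$. Fix $t\in(1/2,1)$ and $\theta>0$ such that $\theta'=\theta+\theta^2(1-t)/(2t-1)\le t$. If $Ew_j\le\theta$ for all $j\in J_0$, then*
$$E\,\#\{j\in J_0:\widehat w_j\ge t\}\le\left\{\frac{G(\theta')}{\theta}+o(1)\right\}\sum_{j\in J_0}Ew_j .$$

***Remark 3*** The assumption-free factor of Shah and Samworth (2013) is $\theta/(2t-1)$. At $\alpha=1/2$, $\theta=0.1$ and $t=0.9$ it equals $0.125$, whereas $G(\theta')/\theta\approx0.0102$. Case 1 below shows that no valid factor is smaller than $G(\theta)/\theta\approx0.0099$.

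### 2.5 Identification of the model structure

We return to the quantile candidates. Let $\xi_{jk}=\rho_\tau(Y-Q_k)-\rho_\tau(Y-Q_j)$, and assume the following.

**(A4)** There is a constant $B$ such that $E|\xi_{jk}-E\xi_{jk}|^3\le B\{\operatorname{Var}(\xi_{jk})\}^{3/2}<\infty$ for all $j,k$.

In the splitting scheme of Zhan et al. (2023), candidate $j$ is refitted on the observations outside $S$. Let $\widehat Q_j^S$ be this fit, and let $\widetilde{CV}_S(j)$ be its validation loss on $S$. For this scheme we also assume the following.

**(A5)** $\beta<\infty$ and $\beta\max_j|\widetilde{CV}_S(j)-CV_S(j)|=o_p(1)$, where $CV_S$ is computed from nonrandom targets $Q_j$.

**Theorem 4** *Suppose (A1) and (A4) hold and $2m\le n$. No restriction is placed on $M$ or $p$.*

*(i) Let $J_0=\{j:QPE(Q_j)\ge QPE(Q_k)\text{ for some }k\ne j\}$. Then (5) and (6) hold for the weights (1), for any $\beta\in(0,\infty]$.*

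*(ii) Let $Q_0$ have constant coefficients, and let only coefficient $l$ vary in $Q_l$, $1\le l\le p$. On each subsample, flag at most $q\in\mathbb N$ coefficients by any rule that flags $l$ only if $CV_S(l)<CV_S(0)$. For fixed $t\in(1/2,1)$, the expected number of $l$ with $QPE(Q_l)\ge QPE(Q_0)$ and flagging frequency at least $t$ is at most $2(1-t)(2q-1)+o(q)$.*

*(iii) Under (A5), part (i) remains true when $\widetilde{CV}_S$ replaces $CV_S$ in (1).*

***Remark 4*** Condition (A4) needs no density or moment of $Y$. Suppose that, given the covariates, $Y$ falls below all candidates with probability at least $c_0>0$, and likewise above them. Then $|\xi_{jk}|\le|Q_j-Q_k|$, and the values of $\xi_{jk}$ on these two events differ by $|Q_j-Q_k|$. Hence $\operatorname{Var}(\xi_{jk})\ge c_0^2\|Q_j-Q_k\|_2^2$. So (A4) holds if $\|Q_j-Q_k\|_3\le C\|Q_j-Q_k\|_2$ for all pairs.

***Remark 5*** Suppose the differences $\widehat Q_j^S-Q_j$ are uniformly bounded and
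$$\max_j\big\{|QPE(\widehat Q_j^S)-QPE(Q_j)|+\|\widehat Q_j^S-Q_j\|_2^2\big\}=O_p(a_n).$$
Bernstein's inequality, applied given the training data, shows that the maximum in (A5) is $O_p(na_n+\log M)$. With $a_n=n^{-4/5}$ and $\log M=O(n^{1/5})$, one may take $\beta=n^{-1/4}$.

## 3 Analysis of the least favourable cases

The limits in Cases 1 and 2 follow from the ordinary central limit theorem and Lemma 1 in the Appendix.

**Case 1 (Threshold rules).** Let the $Z_i$ be standard normal, and let $w(S)$ indicate that $m^{-1/2}\sum_{i\in S}Z_i\ge-\Phi^{-1}(\theta)$. Then $Ew=\theta$, and $\iota(w)\to0$ by (3). Separating the full-sample mean from the fluctuation due to $S$ gives, as in Bühlmann and Yu (2002),
$$\widehat w\xrightarrow{d}\Phi\big(\Phi^{-1}(\theta)/\sqrt{1-\alpha}+\lambda N\big).$$
Thus (2) is an asymptotic equality for all $s<t$, and $P(\widehat w\ge t)\to G(\theta)$.

**Case 2 (Three quantile candidates).** Let $Y$ be uniform on $[-\tau,1-\tau]$. Take the constant candidates $-n^{-2}$, $0$ and $n^{-2}$, with $\beta=\infty$. The candidate 0 is strictly best, and (A4) holds by Remark 4.

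With probability tending to one, no response lies in $[-n^{-2},n^{-2}]$. The validation loss of candidate $a$ then differs from that of 0 by $a\sum_{i\in S}\{\mathbf 1(Y_i\le0)-\tau\}$. The averaged weights of the two wrong candidates therefore converge jointly to $\Phi(\lambda N)$ and $1-\Phi(\lambda N)$.

It follows that (5) is attained. At $\alpha=1/2$ the limiting weights are uniform, so (6) is attained too. For $\alpha>1/2$, the limiting error probability $c(t)$ exceeds $2(1-t)$, and (6) fails for fixed $K>2r+1$. For $m=n-1$, a wrong candidate receives weight one with probability tending to one.

**Case 3 (Influential observations).** Let $n=2m$, and let $w(S)$ indicate that the subsample avoids a given set of probability $(\log2)/n$. If the full sample avoids this set, then $\widehat w=1$. Otherwise $\widehat w\le1/2$. The second part of (A2) holds, yet $P(\widehat w=1)\to1/2$. The influence condition therefore cannot simply be dropped. Since $(Ew)^2\to1/2$, this rule also attains the classical stability selection bound at $t=1$.

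**Case 4 (Weights optimized over the simplex).** Let $Y$ be as in Case 2, and let $X_2$ be an independent random sign. For small fixed $a,\eta>0$, take
$$Q_1=-a\eta,\qquad Q_2=a(1-\eta),\qquad Q_3=a\eta X_2/2 .$$
On their convex hull, $QPE(Q)=EQ^2/2$. The best candidate is $Q_3$, but the unique optimal weight vector is $(1-\eta,\eta,0)$. Weights that minimize the validation loss over the simplex converge to this vector. Such weights, which are the kind used by Zhan et al. (2023), estimate the best mixture. They cannot replace (1) in Theorem 4(i).

## 4 Concluding remarks

Under our conditions, leaving out half of the data gives averaged weights a frequentist meaning that does not depend on the number of models. One half is also the smallest fraction for which the bound $2(1-t)$ holds in general.

The results are asymptotic, and we give no rate for the remainders. In Theorem 4, a candidate is wrong when it predicts no better than a competitor; under misspecification this need not describe the true coefficients. We do not treat sampling with replacement. Rules that use both $S$ and its complement are covered only through (A5). Some such restriction is needed, since a rule of that kind can return the full-sample winner on every split.

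## Appendix

Write $\mathcal I(x)=\Phi'(\Phi^{-1}(x))$, with $\mathcal I(0)=\mathcal I(1)=0$. On $(0,1)$, we have $\mathcal I''=-1/\mathcal I$ and $(\Phi^{-1})'=1/\mathcal I$. Let $E_i$ denote integration over $Z_i$ alone, and $E_S$ the average over $S$ given the data. Put $(a)_r=a(a-1)\cdots(a-r+1)$.

### A.1. Proof of Theorem 1

We use the following classical result (Hájek 1960).

**Lemma 1** *Let $a_{n1},\dots,a_{nn}$ sum to zero, with $\max_ia_{ni}^2/\sum_ia_{ni}^2\to0$. If $m/n\to\alpha\in(0,1)$, then $\sum_{i\in S}a_{ni}$, divided by its standard deviation, converges in law to $N$. Its variance is $\frac{m(n-m)}{n(n-1)}\sum_ia_{ni}^2$.*

**Lemma 2** *Assume (A1), and let $\|\delta\|^2=\sum_i\delta_i^2$. There is a constant $C$ such that, for all large $n$ and all weight rules,*

*(a) $\|\delta\|\le C$;*

*(b) $\sum_iE(E_i\delta_i)^2\le C/n$.*

*If $\iota(w)\to0$, then also*

*(c) $E\{\|\delta\|-\lambda\mathcal I(\widehat w)\}_+\to0$.*

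*Proof* Put $\alpha_n=m/n$. Given the data, the covariance of $w(S)$ and $\mathbf 1(i\in S)$ is $(1-\alpha_n)\delta_i$. Since $|S|$ is constant, $\sum_i\delta_i=0$. For $V_S=\sum_{i\in S}\delta_i$, we therefore have
$$E_S\{w(S)V_S\}=(1-\alpha_n)\|\delta\|^2,\qquad v^2:=E_SV_S^2=\frac{n\alpha_n(1-\alpha_n)}{n-1}\|\delta\|^2 .\tag{7}$$
The Cauchy–Schwarz inequality gives (a).

For (c), fix $\epsilon>0$. We need only consider samples with $\|\delta\|>\epsilon$. Since $0\le w\le1$, for every real $x$,
$$E_S\{w(S)V_S/v\}\le E_S(V_S/v-x)_++x\widehat w\le E(N-x)_++x\widehat w+D,$$
where $D$ is the $L_1$ Wasserstein distance between the conditional law of $V_S/v$ and the law of $N$. The infimum of the right side over $x$ is $\mathcal I(\widehat w)+D$. By (7),
$$\|\delta\|\le\{\lambda+o(1)\}\{\mathcal I(\widehat w)+D\}.$$
On these samples, $\max_i|\delta_i|/\|\delta\|\le\max_i|\delta_i|/\epsilon=o_p(1)$. Weak convergence with unit variances implies $L_1$ Wasserstein convergence, so Lemma 1 gives $D\,\mathbf 1(\|\delta\|>\epsilon)=o_p(1)$. Together with (a), this proves (c).

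For (b), use the decomposition of Hoeffding (1948), $w(S)=\sum_{A\subset S}h_{|A|}(Z_A)$. Its terms are orthogonal and have mean zero in each argument. The numbers $\gamma_r=\binom mrEh_r^2$ sum to $Ew^2\le1$. The coefficient of $h_r(Z_A)$ in $\widehat w$ is $(m)_r/(n)_r$. For $i\notin A$, its coefficient in $\widehat w^{(i)}$ is $(m)_r/(n-1)_r$. Hence
$$E_i\delta_i=-\sum_{r=0}^m\frac rn\frac{(m)_r}{(n-1)_r}\sum_{|A|=r,\ i\notin A}h_r(Z_A),$$
and
$$E(E_i\delta_i)^2=\sum_r\frac{r^2}{n^2}\frac{(m)_r}{(n-1)_r}\gamma_r\le\frac1{n^2}\sup_rr^2\Big(\frac m{n-1}\Big)^r=O(n^{-2}).\qquad\square$$

**Lemma 3** *Let $f$ be a function of independent variables $Z_1,\dots,Z_n$ with values in $[a,1-a]$, where $a>0$. Then, for a constant $C_a$ depending only on $a$,*
$$\mathcal I(Ef)\le E\Big\{\mathcal I(f)^2+\sum_i(f-E_if)^2\Big\}^{1/2}+C_a\sum_iE|f-E_if|^3 .$$

*Proof* For $x,x+y\in[a,1-a]$, put $\Psi_x(y)=\{\mathcal I(x+y)^2+y^2\}^{1/2}$. Its third derivative is bounded uniformly. Moreover, $\Psi_x(0)=\mathcal I(x)$ and $\Psi_x''(0)=\mathcal I''(x)+1/\mathcal I(x)=0$. For a mean zero variable $\Delta$ with $x+\Delta\in[a,1-a]$, Taylor's formula gives
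$$\mathcal I(x)\le E\Psi_x(\Delta)+C_aE|\Delta|^3 .\tag{8}$$

Let $f_k=E(f\mid Z_1,\dots,Z_k)$, $\Delta_k=f_k-f_{k-1}$ and
$$R_k=\Big\{\mathcal I(f_k)^2+\sum_{i\le k}(f_k-E_if_k)^2\Big\}^{1/2}.$$
Jensen's inequality for the Euclidean norm, followed by (8), yields
$$E_kR_k\ge\Big[\{E_k\Psi_{f_{k-1}}(\Delta_k)\}^2+\sum_{i<k}(f_{k-1}-E_if_{k-1})^2\Big]^{1/2}\ge R_{k-1}-C_aE_k|\Delta_k|^3 .$$
Take expectations and sum over $k$. Since $\Delta_k$ is a conditional expectation of $f-E_kf$, we have $E|\Delta_k|^3\le E|f-E_kf|^3$. $\square$

We now prove the theorem. Pass to a subsequence along which $\widehat w$ converges in law to some $w_\infty$. Let $g:[0,1]\to[a,1-a]$ be twice continuously differentiable, and put $f=g(\widehat w)$. Since $\widehat w^{(i)}$ does not depend on $Z_i$,
$$f-E_if=\{g(\widehat w)-g(\widehat w^{(i)})\}-E_i\{g(\widehat w)-g(\widehat w^{(i)})\}.\tag{9}$$
Expanding the first term at $\widehat w$ and the second at $\widehat w^{(i)}$ gives
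$$f-E_if=g'(\widehat w)\delta_i+e_i,\qquad|e_i|\le C_g\big(\delta_i^2+E_i\delta_i^2+|E_i\delta_i|\big).$$
By Lemma 2(a),
$$\sum_iE\delta_i^4\le\sum_iE|\delta_i|^3\le C^2\iota(w)\to0 .$$
Thus $\sum_iEe_i^2\to0$ by Lemma 2(b), and $\sum_iE|f-E_if|^3\to0$ by (9). Lemma 3, the triangle inequality and Lemma 2(c) now give
$$\mathcal I(Eg(w_\infty))\le E\,\mathcal I(g(w_\infty))+\lambda E\{|g'(w_\infty)|\,\mathcal I(w_\infty)\}.\tag{10}$$
Applying this to $a+(1-2a)g$ and letting $a\downarrow0$ extends it to $g$ with values in $[0,1]$.

Let $F$ be the distribution function of $w_\infty$, and suppose $F$ is differentiable at $x\in(0,1)$. Choose $g$ equal to 1 on $[0,x]$ and to 0 on $[x+h,1]$, with $|g'|\le(1+h)/h$. Letting $h\downarrow0$ in (10) gives
$$\mathcal I(F(x))\le\lambda\,\mathcal I(x)F'(x).$$
Hence $(\Phi^{-1}\circ F)'\ge(\Phi^{-1})'/\lambda$ almost everywhere on $\{0<F<1\}$. The increment of a nondecreasing function is at least the integral of its derivative. Therefore, if $F(s)>0$ and $F(t-)<1$,
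$$\Phi^{-1}(F(t-))-\Phi^{-1}(F(s))\ge\{\Phi^{-1}(t)-\Phi^{-1}(s)\}/\lambda .\tag{11}$$
This is (2) for $w_\infty$, without a remainder. If $F(s)=0$ or $F(t-)=1$, that inequality is trivial.

By the portmanteau theorem,
$$\limsup P(\widehat w\ge t)\le P(w_\infty\ge t),\qquad\liminf P(\widehat w>s)\ge P(w_\infty>s).$$
Every subsequence has a further subsequence converging in law, so (2) follows.

Finally, let $t\uparrow1$ or $s\downarrow0$ in the inequality for $w_\infty$. This shows that an atom at either endpoint must have mass one. If there is no such atom, put $T=\Phi^{-1}\circ F^{-1}\circ\Phi$, so that $w_\infty$ has the law of $\Phi(T(N))$. For $x<y$ with $T(x)<T(y)$, apply (11) with $s=\Phi(T(x))$ and $t=\Phi(T(y))$. Since $F(s)\ge\Phi(x)$ and $F(t-)\le\Phi(y)$, we obtain $T(y)-T(x)\le\lambda(y-x)$. $\square$

### A.2. Proof of Theorem 2

We first show that, uniformly over $j\in J_0$,
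$$P(\widehat w_j\ge t)\le c(t)P(\widehat w_j>1/2)+o(1).\tag{12}$$
It suffices to treat an arbitrary sequence $j=j_n$, and we drop this index.

For $d>0$, the function $H_d(x)=\Phi(\Phi^{-1}(x)-d)$ is convex, because its derivative is $\exp\{d\,\Phi^{-1}(x)-d^2/2\}$. Comparison with its chords on $[0,1/2]$ and $[1/2,1]$ gives
$$H_d(x)\le2\Phi(-d)x+2(x-1/2)_+ .\tag{13}$$
Under (A2), apply (2) with $s=1/2+\epsilon$, use (13), and let $\epsilon\downarrow0$. This proves (12). Under (A3), we prove (12) in steps (i)–(iii).

**(i) Discretization.** Fix $\epsilon>0$ with $1/2+2\epsilon<t-\epsilon$. Attach independent random numbers to the observations, which the rule ignores. We can then write $\zeta(Z)$ as a nondecreasing function of a uniform variable $\omega$. Define the *type* $\kappa=\lceil L\omega\rceil$, and put $\zeta^L=E(\zeta\mid\kappa)$.

Clipping $\zeta$ at $\pm b$ changes it by at most $(B/b)^{1/2}$ in $L_2$. The oscillations of the clipped function within the $L$ types sum to at most $2b$. Hence
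$$\|\zeta-\zeta^L\|_2\le(B/b)^{1/2}+2b/\sqrt L .$$
We can therefore fix $L$, independent of $n$, such that $\|\zeta-\zeta^L\|_2^2\le\epsilon^3$.

The event $\mathcal E=\{\sum_i\zeta^L(Z_i)\ge-\epsilon\sqrt n\}$ depends only on the types. Since $\operatorname{Var}(\zeta^L)\ge1/2$, the Berry–Esseen theorem gives the first bound below. Condition (A3) and Chebyshev's inequality give the second:
$$P(\mathcal E)\le1/2+\epsilon+o(1),\qquad P(\widehat w>1/2+\epsilon,\ \mathcal E^c)\le\epsilon+o(1).\tag{14}$$

**(ii) Separation of the types from the rest of the data.** For each type $l$, draw an infinite i.i.d. list from the law of $Z$ given $\kappa=l$, independently over $l$. Denote these lists by $\mathcal W$. Independently draw the types $\kappa_1,\dots,\kappa_n$, and let $Z_i$ be the next unused member of list $\kappa_i$. This produces a sample with the required law.

Consider count vectors $\mathbf k\le\mathbf n$ with $\sum_lk_l=m$. Let $\bar w(\mathbf k,\mathbf n)$ be the average of $w$ over all ways of choosing $k_l$ of the first $n_l$ members of each list. Set it to zero if $\mathbf k\not\le\mathbf n$. If $\mathbf n_D$ and $\mathbf k_S$ count the types in the full sample and in $S$, then $\widehat w=E_S\,\bar w(\mathbf k_S,\mathbf n_D)$. Put
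$$n_l^+=\lceil n/L+n^{2/3}\rceil,\qquad\widetilde w=E_S\,\bar w(\mathbf k_S,\mathbf n^+).$$
We claim that
$$E|\widehat w-\widetilde w|\to0 .\tag{15}$$

Fix $\mathbf k\le\mathbf n\le\mathbf n^+$, and take the Hoeffding decomposition of $w$ with $k_l$ arguments of type $l$. Its kernels $h_{\mathbf r}$ are indexed by count vectors $\mathbf r\le\mathbf k$. The numbers $\gamma_{\mathbf r}=Eh_{\mathbf r}^2\prod_l\binom{k_l}{r_l}$ sum to at most one. In $\bar w(\mathbf k,\mathbf n)$, there are $\prod_l\binom{n_l}{r_l}$ terms with kernel $h_{\mathbf r}$, each with coefficient
$$\pi_{\mathbf r}(\mathbf n)=\prod_l(k_l)_{r_l}/(n_l)_{r_l}.$$
Orthogonality gives
$$E\{\bar w(\mathbf k,\mathbf n)-\bar w(\mathbf k,\mathbf n^+)\}^2=\sum_{\mathbf r}\gamma_{\mathbf r}\{\pi_{\mathbf r}(\mathbf n)-\pi_{\mathbf r}(\mathbf n^+)\}\le\sup_{\mathbf r}\{\pi_{\mathbf r}(\mathbf n)-\pi_{\mathbf r}(\mathbf n^+)\}.$$

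Suppose all ratios $k_l/n_l$ and $k_l/n_l^+$ tend to $\alpha$. For fixed $\mathbf r$, both coefficients tend to $\alpha^{|\mathbf r|}$, where $|\mathbf r|=\sum_lr_l$. For large $n$, both are at most $\{(1+\alpha)/2\}^{|\mathbf r|}$ for all $\mathbf r$. The supremum therefore tends to zero.

The pair $(\mathbf k_S,\mathbf n_D)$ is independent of $\mathcal W$ and has these limiting ratios in probability. Also $P(\mathbf n_D\le\mathbf n^+)\to1$. Bounded convergence proves (15).

**(iii) Conditional use of Theorem 1.** Given $\mathcal W$, the variable $\widetilde w$ is the averaged weight of a symmetric rule applied to the i.i.d. types. For this rule, observations of the same type have the same $\delta_i$. Lemma 2(a) gives $\max_i\delta_i^2\le C^2/\min_ln_{D,l}$. Its influence thus tends to zero, uniformly in $\mathcal W$.

Put
$$\Pi=P(\widetilde w>1/2+2\epsilon\mid\mathcal W),\qquad d=\{\Phi^{-1}(t-\epsilon)-\Phi^{-1}(1/2+2\epsilon)\}/\lambda .$$
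Theorem 1 and (13) yield
$$P(\widetilde w\ge t-\epsilon)\le2\Phi(-d)E\Pi+2E(\Pi-1/2)_++o(1).$$
By (15), $E\Pi\le P(\widehat w>1/2)+o(1)$. Since $\mathcal E$ is independent of $\mathcal W$,
$$\Pi\le P(\mathcal E)+P(\widetilde w>1/2+2\epsilon,\ \mathcal E^c\mid\mathcal W).$$
By (14) and (15), $E(\Pi-1/2)_+\le2\epsilon+o(1)$. Using (15) once more,
$$P(\widehat w\ge t)\le2\Phi(-d)P(\widehat w>1/2)+4\epsilon+o(1).$$
Letting $\epsilon\downarrow0$ proves (12).

**(iv) Summation over the claims.** Put $\mu_j=Ew_j$. Following Meinshausen and Bühlmann (2010), take a uniformly random pair of disjoint subsets $S,S'$ of size $m$. The product $w_j(S)w_j(S')$ has mean $\mu_j^2$. It is nonnegative and at least $w_j(S)+w_j(S')-1$. Hence
$$E(2\widehat w_j-1)_+\le\mu_j^2,\qquad P(\widehat w_j\ge t)\le\mu_j^2/(2t-1).\tag{16}$$

Fix $\eta>0$. At most $q/\eta$ indices have $\mu_j\ge\eta$, so their remainders in (12) sum to $o(q)$. By (16), the other indices contribute at most $q\eta/(2t-1)$. Letting $\eta\downarrow0$ proves (4). If $q=1$, at most one weight exceeds $1/2$, and (5) follows.

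**(v) Finitely many votes.** Let $b(x)$ be the probability that a binomial $(K,x)$ variable is at least $K-r$. Its derivative is proportional to $x^{K-2r-1}\{x(1-x)\}^r$. Thus $b$ is convex on $[0,1/2]$, with $b(0)=0$. Also, $h(x)=b(x)+b(1-x)$ is nondecreasing on $[1/2,1]$ and at most one.

Put $x^*=\max(1/2,\max_{j\in J_0}\widehat w_j)$. The conditional probability of the event in (6) is $\sum_{j\in J_0}b(\widehat w_j)$, and this is at most $h(x^*)$. Indeed, if $x^*=1/2$, use $b(x)\le2xb(1/2)$. Otherwise the weights other than the largest sum to at most $1-x^*$, and $b$ is superadditive on $[0,1/2]$.

By (5), $P(x^*\ge t)\le2(1-t)+o(1)$. This holds uniformly over $t\in[1/2,1]$, since the left side is monotone and $2(1-t)$ is continuous. Integrating against $dh$ gives, uniformly in $K$ and $r$,
$$Eh(x^*)\le2\int_{1/2}^1h(x)\,dx+o(1)=2\int_0^1b(x)\,dx+o(1)=\frac{2(r+1)}{K+1}+o(1).\qquad\square$$

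### A.3. Proof of Theorem 3

Fix $\eta>0$. By (16), an index with $\mu_j<\eta$ contributes at most $\eta\mu_j/(2t-1)$. It therefore suffices to prove
$$P(\widehat w_j\ge t)\le\mu_jG(\theta')/\theta+o(1)$$
uniformly over the indices with $\eta\le\mu_j\le\theta$.

Take any sequence of such indices. By Theorem 1, a subsequence of the weights converges in law to $w_\infty=\Phi(T(N))$, with mean $\mu\in[\eta,\theta]$. Put $\pi=P(w_\infty\ge t)$. We must show that $\pi\le\mu G(\theta')/\theta$, and may assume $\pi>0$. Since $\mu<t$, we also have $\pi<1$.

Let $x_0=\Phi^{-1}(1-\pi)$, so that $T(x_0)=\Phi^{-1}(t)$, and define
$$\Lambda=\Phi\big(\Phi^{-1}(t)+\lambda(N-x_0)\big).$$
On $\{N\le x_0\}$, the Lipschitz property gives $\Lambda\le w_\infty$. On its complement, $\Lambda\le w_\infty+1-t$. The first inequality in (16) passes to the limit, so $\pi\le\mu^2/(2t-1)$. Therefore
$$E\Lambda\le\mu+\pi(1-t)\le\mu\theta'/\theta .$$
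The identity $E\Phi(a+\lambda N)=\Phi(a\sqrt{1-\alpha})$ shows that $\pi=G(E\Lambda)$.

Finally, with $y=\Phi^{-1}(x)$,
$$\frac{d}{dy}\log G'(x)=\frac{\sqrt{1-\alpha}\,\Phi^{-1}(t)-(1-\alpha)y}{\alpha}\ge0\qquad\text{for }x\le t .$$
So $G$ is increasing and convex on $[0,t]$, with $G(0)=0$. Hence $\pi\le G(\mu\theta'/\theta)\le\mu G(\theta')/\theta$. $\square$

### A.4. Proof of Theorem 4

(i) For $j\in J_0$, choose $k\ne j$ with $QPE(Q_k)\le QPE(Q_j)$. Then $E\xi_{jk}\le0$ and
$$w_j(S)\le\psi\Big(\sum_{i\in S}\xi_{jk}(Z_i)\Big),\qquad\psi(x)=\frac1{1+e^{-\beta x}},\tag{17}$$
where $\psi(x)=\mathbf 1(x>0)+\mathbf 1(x=0)/2$ if $\beta=\infty$. In either case, $\psi$ is nondecreasing and $\psi(x)+\psi(-x)=1$.

Let $\sigma^2=\operatorname{Var}(\xi_{jk})$. If $\sigma=0$, then $\widehat w_j\le1/2$ almost surely, and $j$ can be ignored in (4) and (5). Otherwise put $\zeta=(\xi_{jk}-E\xi_{jk})/\sigma$, with sample mean $\bar\zeta$. On $\{\bar\zeta<0\}$,
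$$\widehat w_j\le E_S\,\psi\Big(\sigma\sum_{i\in S}\{\zeta(Z_i)-\bar\zeta\}\Big).\tag{18}$$
If the sum were replaced by a centred normal variable, the right side would equal $1/2$. As $\psi$ is monotone with values in $[0,1]$, this replacement changes the expectation by at most the Kolmogorov distance between the two laws.

By (A4), $\max_i|\zeta(Z_i)-\bar\zeta|=o_p(\sqrt n)$ and $n^{-1}\sum_i\{\zeta(Z_i)-\bar\zeta\}^2\to1$ in probability, uniformly in $j$. By Lemma 1, the Kolmogorov distance to the normal law with the same variance is uniformly $o_p(1)$. Thus (A3) holds, and Theorem 2 gives (5). Step (v) of its proof then gives (6).

(ii) The flag for a false index $l$ satisfies (17) with $k=0$ and $\beta=\infty$, so (A3) holds by the same argument. The frequencies sum to at most $q$, so at most $2q-1$ of them exceed $1/2$. Apply (4).

(iii) Let $w_j^*(S)$ be the refitted weights, with averages $\widehat w_j^*$ over $S$. Put $\Delta=\max_j|\widetilde{CV}_S(j)-CV_S(j)|$. Each ratio $w_j^*(S)/w_j(S)$ lies between $e^{-2\beta\Delta}$ and $e^{2\beta\Delta}$. By (A5),
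$$E\sum_j|\widehat w_j^*-\widehat w_j|\le E\min(2,\ e^{2\beta\Delta}-1)\to0 .$$
Since $c(t)$ is continuous, (5) carries over to $\widehat w_j^*$. Step (v) of Section A.2 uses only (5) and the conditional independence of the votes, so (6) carries over as well. $\square$

## References

Bakry, D., Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae, 123*, 259–281.

Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *The Annals of Probability, 25*, 206–214.

Bühlmann, P., Yu, B. (2002). Analyzing bagging. *The Annals of Statistics, 30*, 927–961.

De, A., Mossel, E., Neeman, J. (2016). Majority is stablest: Discrete and SoS. *Theory of Computing, 12*(4), 1–50.

Efron, B., Halloran, E., Holmes, S. (1996). Bootstrap confidence levels for phylogenetic trees. *Proceedings of the National Academy of Sciences, 93*, 13429–13434.

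Fava, B. (2025). Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957.

Felsenstein, J. (1985). Confidence limits on phylogenies: An approach using the bootstrap. *Evolution, 39*, 783–791.

Gutmann, S., Maymin, Z. (1987). Is the selected population the best? *The Annals of Statistics, 15*, 456–461.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5*, 361–374.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics, 19*, 293–325.

Huggins, J. H., Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Analysis, 18*, 79–104.

Hung, K., Fithian, W. (2019). Rank verification for exponential families. *The Annals of Statistics, 47*, 758–782.

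Khot, S., Kindler, G., Mossel, E., O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing, 37*, 319–357.

Kim, I., Ramdas, A. (2025). Locally minimax optimal and dimension-agnostic discrete argmin inference. Preprint.

Maillard, G., Arlot, S., Lerasle, M. (2021). Aggregated hold-out. *Journal of Machine Learning Research, 22*(20), 1–55.

Meinshausen, N., Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society, Series B, 72*, 417–473.

Mossel, E., O'Donnell, R., Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics, 171*, 295–341.

Shah, R. D., Samworth, R. J. (2013). Variable selection with error control: Another look at stability selection. *Journal of the Royal Statistical Society, Series B, 75*, 55–80.

Shan, K., Yang, Y. (2009). Combining regression quantile estimators. *Statistica Sinica, 19*, 1171–1191.

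Soloff, J. A., Barber, R. F., Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research, 25*. arXiv:2301.12600.

Sood, A. (2025). Powerful rank verification for multivariate Gaussian data with any covariance structure. Preprint.

Susko, E. (2009). Bootstrap support is not first-order correct. *Systematic Biology, 58*, 211–223.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *The Annals of Statistics, 35*, 2450–2473.

Zhan, Z., Li, Y., Yang, Y., Lin, C. (2023). Model averaging for semiparametric varying coefficient quantile regression models. *Annals of the Institute of Statistical Mathematics, 75*, 649–681.
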